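# The Price of Fixing the Mode Sequence: A Sharp Quadratic Law for Layered MPC of Generic Discrete Time Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered Model Predictive Control (MPC) of a hybrid system solves a combinatorial problem rarely and a smooth, fixed mode problem often. We determine how much robustness this can cost for discrete time piecewise smooth systems on a compact operating region, with disturbances on the state and the input. Among mode maps with invertible state Jacobians, an open and dense set has the following property. If any controller performs a task under disturbances of size $\eta\le1$, then a layered MPC performs it under disturbances of size $c\eta^2$, with a mode sequence that is fixed forever after $2n(n+1)(n+2)$ steps in state dimension $n$. The constant $c$ depends on the system but not on the task, its duration, or the original controller. The exponent $2$ is optimal in every dimension. More generally, if the endpoint maps degenerate to order at most $r$, then giving up $\varepsilon$ of the disturbance margin yields a recursively feasible layered MPC that replans its modes only after a disturbance larger than $c\varepsilon^{r+1}$. If the original controller is a state feedback, the planned mode sequences can be taken eventually periodic.

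## I. Introduction

A robot that makes and breaks contact must choose both its continuous inputs and its sequence of contact modes. The second choice is combinatorial and usually dominates the computation. Olkin and Ames [1] therefore assign it to a slow hybrid layer, while a fast fixed mode MPC supplies feedback along the chosen sequence. Their robustness theorem assumes that the fixed mode problem remains feasible [1, Assumption 8]. They leave open when this fails and how the two layers interact. Behind both questions is a basic one: how much robustness is lost when feedback can no longer change the modes?

Mixed integer MPC [2] avoids the question by reconsidering the modes at every step. Recent work accelerates hybrid MPC through warm starts [3] or complementarity-based updates [4], and proves stability for general hybrid equations [5]. The iterative MPC of [6] maintains feasibility for piecewise systems from a known feasible trajectory, with guarantees for the undisturbed system. The contract theory of layered control in [7] assumes robust recursive feasibility of its planner. We know of no earlier bound, uniform in the task and the horizon, that compares a fixed mode sequence with the best unrestricted controller of a nonlinear hybrid system.

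Three obstacles arise. A robust controller may run along guards, letting arbitrarily small disturbances select the modes. Its trajectories may have uncontrollable linearizations, so that changing modes is how it rejects disturbances. Finally, a perturbation that repairs one step can grow exponentially and spoil the rest of a plan. We address all three by simulating the given controller while keeping its most recent inputs undecided inside shrinking boxes.

Several ingredients have precedents. For switched linear systems with freely chosen modes, one switching sequence can realize reachability [8]. Perturbing inputs to obtain controllable linearizations underlies the return method [9] and universal nonsingular controls [10]. Closing trajectories into periodic ones is standard for control sets [11]. Singular trajectories of generic continuous time control-affine systems have corank one [12], [13], and Theorem 2 is a discrete time, second order statement of this kind. We also borrow control with a simulated guide [14], nested balls in the spirit of Schmidt's game [15], and polynomial perturbations with a separate count for periodic orbits [16].

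The contributions are as follows. (a) For systems of finite order $r$ (Definition 3), we convert any robust controller into a recursively feasible layered MPC. It loses $\varepsilon$ of the margin and replans only after disturbances larger than $c\varepsilon^{r+1}$. (b) We prove that $r\le1$ for generic mode maps with invertible state Jacobians, whatever the guards. This gives the quadratic law. (c) We show that these exponents are optimal and that finite order cannot be omitted.

The results concern exponents, and our constants are very conservative. We count calls to the hybrid layer but do not model their latency. Each mode map must extend smoothly across its guards, which excludes the square-root singularities of grazing impacts.

## II. Preliminaries

### A. Dynamical Systems

Let $n,m\ge1$. We write $|\cdot|$ for the maximum norm, $\mathbb B(z,s)$ for its closed balls, and $z=(x,u)\in\mathbb R^n\times\mathbb R^m$ for a state–input pair.

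**Definition 1 (Hybrid System).** A hybrid system consists of:

1. a finite set $Q$ of modes, with $C^\infty$ maps $f_q:\mathbb R^{n+m}\to\mathbb R^n$;
2. $C^\infty$ guard functions $h_1,\dots,h_G:\mathbb R^{n+m}\to\mathbb R$, and a mode $\mathsf q(z)\in Q$ that depends only on the signs of the $h_j(z)$;
3. a compact operating region $Z\subset\mathbb R^{n+m}$ on which $h_j$ and $\nabla h_j$ have no common zero, for each $j$.

The disturbed dynamics are
$$y_t=(x_t,u_t)+d_t,\qquad x_{t+1}=f_{\mathsf q(y_t)}(y_t)+w_t. \tag{1}$$
The disturbance size is $\omega_t=\max(|d_t|,|w_t|)$. The term $d_t$ models actuator error and pushes that arrive after the measurement, so it can change the mode. Different $f_q$ need not agree on a guard, which allows resets.

Only values near $Z$ matter. After applying a cutoff, we assume that all derivatives of $f_q$ and $h_j$ are bounded. Let $\Lambda\ge1$ be a common Lipschitz constant.

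### B. Robustness Margins

Fix a set of initial states. A *controller* $K$ is any map from histories $(x_0,\dots,x_t)$ to inputs $u_t$. It is a *state feedback* if $u_t=K(x_t)$. No continuity is required, so exact hybrid MPC and learned policies are included.

A run has *level* $\eta$ if $\omega_t\le\eta$ for all $t$. Its *trace* is $(y_t)_{t\ge0}$, and $\mathrm{Tr}_\eta(K)$ is the set of traces of $K$ at level $\eta$. We call $K$ *$\eta$-admissible* if all these traces stay in $Z$.

**Definition 2 (Tasks and Margins).** A *task* is any set $\mathcal S$ of sequences in $Z$. A controller *commits at level $\delta$* if there is a time $s$ such that, in its runs of level $\delta$, the modes $\mathsf q(y_t)$ for all $t\ge s$ are determined by $x_0,\dots,x_s$. With $\sup\emptyset=0$, define
$$\eta^*=\sup\{\eta:\ \mathrm{Tr}_\eta(K)\subset\mathcal S\text{ for some }K\},$$
$$\eta_{\rm fix}=\sup\{\delta:\ \mathrm{Tr}_\delta(K)\subset\mathcal S\text{ for some }K\text{ that commits at level }\delta\}.$$

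Tasks include satisfying state and input constraints forever, reaching a terminal set by a deadline, and meeting a cost bound or a temporal logic specification.

### C. Endpoint Maps

For a word $\sigma=(q_0,\dots,q_{\ell-1})$, let $E_\sigma(x,\mathbf u)$ be the final state of $x_{k+1}=f_{q_k}(x_k,u_k)$, where $x_0=x$ and $\mathbf u=(u_0,\dots,u_{\ell-1})$. A *minor* always means an $n\times n$ minor $\mu(x,\mathbf u)$ of $\partial_{\mathbf u}E_\sigma$.

If all $z_k=(x_k,u_k)$ lie in $Z$, we call $(q_k,z_k)_{k<\ell}$ a *window*. Let $Z_q$ be the closure of $\{z\in Z:\mathsf q(z)=q\}$. The window is *admissible* if $z_k\in Z_{q_k}$ for all $k$.

**Definition 3 (Order).** A window has *order at most $r$* if some minor has a nonzero $\mathbf u$-derivative of order at most $r$ there, order zero included. The system has *order $(L,r)$* if every admissible window of length $L$ has order at most $r$.

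*Remark.* Order $(L,0)$ means that all these linearizations are controllable. Finite order is much weaker. Suppose the $f_q$ are analytic and every map $E_\sigma(x,\cdot)$ with $\sigma$ of length $L$ has rank $n$ somewhere. Then each window of length $L$ has finite order. Having order at most $r$ is an open condition, so compactness gives order $(L,r)$ for some $r$.

Until Section III-C we assume that the system has order $(L,r)$. Positive constants $c,C$ depend only on the system, $L$ and $r$, and may change between lines.

Put $\Gamma=(L+1)\Lambda^L$. Consider two trajectories of the same word of length at most $L$, possibly with additive errors at each step. If their initial states, inputs and errors differ by at most $s$, induction gives
$$|x_k-x_k'|\le\Gamma s. \tag{2}$$

**Lemma 1 (Covering).** *There is a constant $C_1$ with the following property. Let $\sigma$ have length $L$, and let one minor satisfy $|\mu(x,\cdot)|\ge b>0$ on $\mathbb B(\bar{\mathbf u},a)$. If $|v|\le ab/C_1$, then some $\mathbf u$ satisfies*
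$$E_\sigma(x,\mathbf u)=E_\sigma(x,\bar{\mathbf u})+v,\qquad |\mathbf u-\bar{\mathbf u}|\le C_1|v|/b.$$

*Proof.* Vary only the $n$ input coordinates belonging to $\mu$. By Cramer's rule, their Jacobian $J$ satisfies $\|J^{-1}\|\le C_1/(2b)$ on the ball, for a suitable $C_1$. The solution of $\dot{\mathbf u}=J(\mathbf u)^{-1}v$ from $\bar{\mathbf u}$ has speed at most $C_1|v|/(2b)\le a/2$. It therefore exists in the ball up to time $1$, when $E_\sigma$ has changed by $v$. ∎

For an axis-parallel box $V$, let $2V$ be the concentric box with doubled sides.

**Lemma 2 (Sub-box).** *There is $\theta\in(0,1)$, depending only on $D$ and $r$, with the following property. Let $g:\mathbb R^D\to\mathbb R$ be smooth, with derivatives of order $r+2$ bounded by $M$. Let $V$ be a box with half-widths in $(0,\rho]$. Then there is a box $V'$, with sides $\theta$ times those of $V$, such that $2V'\subset V$ and*
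$$\inf_{2V'}|g|\ge\tfrac12\sup_V|g|-C_{D,r}M\rho^{r+2}.$$

*Proof.* Let $P$ be the Taylor polynomial of degree $r+1$ at the center of $V$. Then $|g-P|=O(M\rho^{r+2})$ on $V$. Rescale $V$ to $[-1,1]^D$. By equivalence of norms on polynomials, $P$ has Lipschitz constant at most $\lambda\sup_V|P|$ there, where $\lambda\ge1$ depends only on $D,r$. Take for $2V'$ a subcube of side $1/(2\lambda)$ containing a maximizer of $|P|$. On it $|P|\ge\frac12\sup_V|P|$, which proves the claim with $\theta=1/(8\lambda)$. ∎

## III. Control Architecture and Properties

**Hybrid layer.** Called at a state $x$, this layer returns a *plan*. A plan is a tree of mode words in which every node has a child, and nodes of depth at least $L$ have exactly one. Each node $\nu$ carries a planned pair $\bar z_\nu=(\bar x_\nu,\bar u_\nu)$, with $\bar x_\emptyset=x$ and $\bar x_{\nu q}=f_q(\bar z_\nu)$. Some initial branching is unavoidable, since $x$ may lie on a guard that the current input cannot influence.

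From depth $L$ onward, each branch is divided into blocks of $L$ steps. We require the following property, which involves only the undisturbed model.

**Definition 4 (Certified Block).** A block with initial state $\bar x$, word $\sigma=(q_0,\dots,q_{L-1})$ and inputs $\bar{\mathbf u}$ is *$(a,b,\gamma)$-certified* if there is a minor $\mu$ such that, for all $\mathbf u\in\mathbb B(\bar{\mathbf u},a)$, all $k<L$ and all $j$,
$$|\mu(\bar x,\mathbf u)|\ge b,\qquad \mathsf q(z_k(\mathbf u))=q_k,\qquad |h_j(z_k(\mathbf u))|\ge\gamma.$$
Here $z_k(\mathbf u)$ are the pairs generated from $\bar x$ by $\sigma$ and $\mathbf u$.

**Fixed mode MPC.** For the first $L$ steps after a call, the planned inputs are applied. At the start of each later block, with measured state $x$, this layer solves
$$\begin{aligned}\min_{\boldsymbol\xi,\mathbf u}\quad&|\mathbf u-\bar{\mathbf u}|\\ \text{s.t.}\quad&\xi_0=x,\qquad \xi_{k+1}=f_{q_k}(\xi_k,u_k)\quad(k<L),\\ &\xi_L=E_\sigma(\bar x,\bar{\mathbf u}),\qquad|\mathbf u-\bar{\mathbf u}|\le a,\end{aligned} \tag{3}$$
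and applies the resulting $L$ inputs. Problem (3) has no discrete variables. Its trust region and the certificate replace the tubes and virtual nodes of [1].

**Replanning rule.** After each step, the controller moves to the child whose mode $q$ minimizes the prediction error $|x_{t+1}-f_q(x_t,u_t)|$. If that error exceeds a threshold $\tau$, it calls the hybrid layer instead.

### A. Feasibility

**Proposition 1 (Recursive Feasibility).** *There is $c_1>0$ such that the following holds for every $(a,b,\gamma)$-certified block with $a\le1$ and every $0<\tau\le c_1\min(ab,\gamma)$. If $|x-\bar x|\le\Gamma\tau$, then (3) is feasible, with optimal value at most $C|x-\bar x|/b$. Moreover, as long as the prediction errors are at most $\tau$:*

1. *the actual pair at step $k$ is within $\Gamma^2\tau$ of $z_k(\mathbf u)$;*
2. *every point within $\tau$ of the actual pair has mode $q_k$;*
3. *the block ends within $\Gamma\tau$ of its planned final state.*

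*Proof.* For small $c_1$, we have $|\mu(x,\cdot)|\ge b-C\Gamma\tau\ge b/2$ on $\mathbb B(\bar{\mathbf u},a)$. By (2),
$$|E_\sigma(x,\bar{\mathbf u})-E_\sigma(\bar x,\bar{\mathbf u})|\le\Gamma|x-\bar x|\le ab/(2C_1).$$
Lemma 1 gives feasibility and the bound on the optimal value. Claim 1 is (2). Claim 2 follows once $\Lambda(\Gamma^2+1)\tau<\gamma$, because no guard function can then change sign. Claim 3 follows from (2) by comparison with the prediction in (3). ∎

The main step is to construct certified plans whose parameters do not deteriorate with time. Fix an $\eta$-admissible controller $K$. Call a history *consistent* if it occurs in a run of $K$ at level $\eta$. If $\hat z$ consists of the last state of a consistent history and the response of $K$, then
$$\mathbb B(\hat z,\eta)\subset Z. \tag{4}$$

**Proposition 2 (Existence of Certified Plans).** *There are $c_2,\varepsilon_1\in(0,1]$, independent of $K$, $\eta$ and the initial set, with the following property. Let $0<\varepsilon\le\min(\eta,\varepsilon_1)$ and $\varepsilon'=\varepsilon/(2\Lambda)$. Every consistent history ending at $x$ admits a plan from $x$, together with reference pairs $\hat z_\nu=(\hat x_\nu,\hat u_\nu)$, such that:*

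1. *$\hat x_\emptyset=x$, the states $\hat x_\nu$ extend the history consistently along each branch, and $\hat u_\nu$ is the response of $K$.*
2. *At depths below $L$, we have $|\bar z_\nu-\hat z_\nu|\le\varepsilon'/2$, and the children of $\nu$ correspond to the modes occurring in $\mathbb B(\hat z_\nu,\varepsilon')$.*
3. *Every block is $(c_2\varepsilon,\,c_2\varepsilon^r,\,c_2\varepsilon^{r+1})$-certified, and all its pairs $z_k(\mathbf u)$ are within $\varepsilon'/2$ of the corresponding reference pairs.*

*If $K$ is a state feedback, every branch can be made eventually periodic, with preperiod and period at most $C\varepsilon^{-n(r+1)}$.*

*Proof.* Take $\theta$ from Lemma 2 with $D=m(L+1)$, and put
$$\rho=\frac{\varepsilon'}{2\Gamma},\qquad N_0=(L+1)(G+1)|Q|^L,\qquad a=\theta^{N_0}\rho.$$
Both $\rho$ and $a$ are fixed multiples of $\varepsilon$.

*Construction.* Each node $\nu$ receives a cube $U_\nu\subset\mathbb R^m$ of candidate inputs, which can only shrink. A *selection* chooses one input from each current cube. Running the mode maps from $x$ with these inputs gives a pair $z_\nu$ at each node.

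At stage $t=0,1,\dots$, process the nodes $\nu$ of depth $t$ in turn:

- Let $\hat x_\nu$ be the state obtained by selecting the centers of the ancestors' cubes. Let $\hat u_\nu$ be the response of $K$ to the reference history, and set $U_\nu=\mathbb B(\hat u_\nu,\rho)$.
- If $t<L$, create the children described in claim 2.
- If $t\ge L$, let $V$ be the product of the cubes of $\nu$ and its $L$ nearest ancestors. Shrink $V$ by $G+1$ applications of Lemma 2, specified below. Afterwards $\mathsf q(z_\nu)$ will be independent of the selection. This mode gives the only child of $\nu$.

At the end of each stage $t\ge L$, collapse every cube of depth $t-L$ to its center. These centers are the planned inputs.

A cube is shrunk in at most $L+1$ stages, and each stage has at most $|Q|^L$ nodes. It is therefore shrunk at most $N_0$ times. Its half-width stays at least $a$ until it is collapsed, regardless of its depth.

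*Consistency.* When $U_\nu$ is created, at most the $L$ nearest ancestors of $\nu$ have uncollapsed cubes. By (2), every selection available at that moment, and hence every later one, satisfies
$$|z_\nu-\hat z_\nu|\le\Gamma\rho=\varepsilon'/2. \tag{5}$$
For each child $\nu q$, there is $y\in\mathbb B(\hat z_\nu,\varepsilon')$ with $\mathsf q(y)=q$. Also $\hat x_{\nu q}=f_q(z_\nu)$ for some selection. Thus
$$|y-\hat z_\nu|\le\eta,\qquad|\hat x_{\nu q}-f_q(y)|\le2\Lambda\varepsilon'\le\eta,$$
and the extended history is consistent. By (4), the point $y$ and all selected pairs lie in $Z$. In particular, every selected $z_\nu$ is within $\varepsilon$ of $Z_q$.

*First shrinking: controllability.* Let $\nu$ have depth $t\ge L$. The planned state $\bar x$ of its ancestor at depth $t-L$ is already fixed. At the center of $V$, the $L$ nearest ancestors form a window with $\operatorname{dist}(z_k,Z_{q_k})\le\varepsilon$.

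By compactness and Definition 3, there is $\beta>0$ such that, for small $\varepsilon_1$, every such window has a minor $\mu$ with a derivative of order at most $r$ and magnitude at least $\beta$. The degree $r$ Taylor polynomial of $\mu(\bar x,\cdot)$ then has supremum at least $c\beta a^r$ on the central cube of half-width $a$. The remainder there is at most $Ca^{r+1}$. Hence $\sup_V|\mu|\ge c\varepsilon^r$.

The error term in Lemma 2 is $O(\varepsilon^{r+2})$. For small $\varepsilon_1$, that lemma gives $V'$ with
$$|\mu|\ge b\quad\text{on }2V', \tag{6}$$
where $b$ is a fixed positive multiple of $\varepsilon^r$. Replace $V$ by $V'$.

*Remaining shrinkings: guards.* Take $j=1,\dots,G$ in turn. The current box $V$ has half-widths at least $a$, and $|\mu|\ge b$ on it. The input at $\nu$ varies independently of the others. By Lemma 1, the values of $z_\nu$ over $V$ contain a ball of radius
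$$\min(a,ab/C_1)\ge c\varepsilon^{r+1}$$
centered at a point of $Z$. Since $\max(|h_j|,|\nabla h_j|)$ is bounded away from zero on $Z$, it follows that $\sup_V|h_j(z_\nu)|\ge c\varepsilon^{r+1}$. Lemma 2 now gives $V'$ with
$$|h_j(z_\nu)|\ge\gamma\quad\text{on }2V', \tag{7}$$
where $\gamma$ is a fixed positive multiple of $\varepsilon^{r+1}$. Again replace $V$ by $V'$. All derivative bounds used here involve at most $L$ mode maps, so $b$, $\gamma$ and $\varepsilon_1$ are the same for all nodes.

Let $V_\nu$ be the final box. The doubled boxes are nested, so (5), (6) and all the bounds (7) hold on $2V_\nu$. This box is connected, so the guard signs and the mode are constant on it, as the construction requires.

*Certification.* The planned inputs of $\nu$ and its $L$ nearest ancestors lie in $V_\nu$. Their $a$-neighborhood therefore lies in $2V_\nu$. For a block starting at depth $iL$, $i\ge1$, the minor bound is (6) at depth $(i+1)L$. The mode, guard and distance conditions at step $k$ come from the node of depth $iL+k$, with all inputs before the block held at their planned values. Taking $c_2$ small proves claim 3. Claim 2 follows from (5).

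*Periodicity.* Let $K$ be a state feedback. The initial states $\bar x_i$ of the blocks on a branch lie in the projection of $Z$. By the pigeonhole principle, there are $i<j\le C\varepsilon^{-n(r+1)}$ with $|\bar x_i-\bar x_j|\le ab/(2C_1)$.

By Lemma 1, changing the inputs of block $j-1$ by at most $a/2$ makes it end at $\bar x_i$. It remains certified, with the same distance bounds, when $a$ is replaced by $a/2$. Repeat blocks $i,\dots,j-1$ and their reference pairs forever. At the seam, the planned pairs follow the undisturbed dynamics and are within $\varepsilon'/2$ of the reference pairs. Since $K$ has no memory, claim 1 is preserved. ∎

### B. Robustness

**Theorem 1 (Layered Implementation of Any Controller).** *Let the system have order $(L,r)$. There are $c,C>0$, depending only on the system, $L$ and $r$, with the following property. For every initial set, every $\eta$-admissible controller $K$ and every $0<\varepsilon\le\min(\eta,1)$, there is a layered controller $K'$ with*
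$$\mathrm{Tr}_{\eta-\varepsilon}(K')\subset\mathrm{Tr}_\eta(K). \tag{8}$$
*With $\delta=c\varepsilon^{r+1}$, every run of $K'$ at level $\eta-\varepsilon$ satisfies:*

1. *Problem (3) is feasible whenever it is posed.*
2. *After its initial call, the hybrid layer is called at time $t+1$ only if $\omega_t>\delta$.*
3. *Once $L$ steps have passed since the latest call, an infinite mode sequence is determined. Until the next call, it gives the realized mode at every step with $\omega_t\le\delta$.*
4. *The distance from $(x_t,u_t)$ to its planned pair is at most $C\varepsilon^{-r}$ times the largest disturbance in the preceding $2L$ steps.*

*If $K$ is a state feedback, the branches of each plan are eventually periodic, with preperiod and period at most $C\varepsilon^{-n(r+1)}$.*

*Proof.* Replacing $\varepsilon$ by $\varepsilon_1\varepsilon$ changes only the constants, so assume $\varepsilon\le\varepsilon_1$. Set $\tau=(\Lambda+1)\delta$. Choose $c\le1$ small enough that Proposition 1 applies to the blocks of Proposition 2 and $(\Gamma^2+1)\tau\le\varepsilon'/2$.

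The controller keeps a reference history, starting from $\hat x_0=x_0$. When it moves to a node $\nu$, it appends $\hat x_\nu$. When it replans, it appends the measured state instead. Each call applies Proposition 2 to this history. Write $\hat z_t$ for the reference pair and $z_t=(x_t,u_t)$ for the actual pair at time $t$.

*Between calls.* Suppose the history at the latest call was consistent. Until the next call, all prediction errors are at most $\tau$. By (2), the state stays within $\Gamma\tau$ of the plan through depth $L$. Proposition 1 then applies to each block in turn, so (3) is feasible. In both phases,
$$|z_t-\hat z_t|\le\varepsilon'/2+\Gamma^2\tau\le\varepsilon'-\tau. \tag{9}$$

If $\omega_t\le\delta$, the realized mode is that of a child of the current node. In the first $L$ steps this follows from (9) and claim 2 of Proposition 2. Afterwards it follows from claim 2 of Proposition 1. The prediction error for that mode is at most $(\Lambda+1)\omega_t\le\tau$, so no call occurs.

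*Simulation.* Whether or not a call occurs at time $t+1$, we have $|\hat x_{t+1}-x_{t+1}|\le\varepsilon$. Together with (9) and $\omega_t\le\eta-\varepsilon$, this gives
$$|y_t-\hat z_t|\le\eta,\qquad|\hat x_{t+1}-f_{\mathsf q(y_t)}(y_t)|\le\eta.$$
The reference history is therefore a run of $K$ at level $\eta$ with the same trace $(y_t)$. In particular, it is consistent at the next call. Induction proves (8) and claims 1–3.

*Tracking.* Every accepted prediction error is at most $(\Lambda+1)\omega_t$. We showed this for $\omega_t\le\delta$, and otherwise it follows from $\tau<(\Lambda+1)\omega_t$. By (2), the error during the first $L$ steps, and at the start of each block, is at most $C$ times the largest disturbance in the preceding $L$ steps. The optimal value bound of Proposition 1 and another use of (2) give claim 4. Periodicity comes from Proposition 2. ∎

**Corollary 1.** *For a system of order $(L,r)$, there is $c>0$ such that every initial set and every task satisfy*
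$$c\min(\eta^*,1)^{r+1}\le\eta_{\rm fix}\le\eta^*.$$
*The lower bound uses only layered controllers that call the hybrid layer once and commit at time $L$.*

*Proof.* The upper bound is immediate. If $\mathrm{Tr}_\eta(K)\subset\mathcal S$ with $\eta>0$, apply Theorem 1 with $\varepsilon=\min(\eta,1)/2$. Then $\delta\le\eta-\varepsilon$, so $\mathrm{Tr}_\delta(K')\subset\mathcal S$. By claims 2 and 3, $K'$ commits at level $\delta$. Take the supremum over $\eta$. ∎

*Remark.* Suppose a state feedback performs an indefinite task, such as walking, with some positive margin. For a system of finite order, the task can then also be performed with a positive margin by an eventually periodic gait and problem (3). This holds even if the original feedback switches modes chaotically.

### C. Genericity

**Theorem 2 (Generic Order).** *Fix $n,m,Q$ and $Z$, and let $L=2n(n+1)(n+2)$. Consider the smooth tuples $(f_q)$ with every $\partial_xf_q$ invertible on $Z$. Those for which every window of length $L$ has order at most $1$ form a $C^2$-open and $C^\infty$-dense subset. For each such tuple and any guards and mode map as in Definition 1, there is $c>0$ such that all initial sets and tasks satisfy*
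$$\eta_{\rm fix}\ge c\min(\eta^*,1)^2.$$

*Proof.* The last statement follows from Corollary 1. Call a window *degenerate* if all its minors vanish there together with their first $\mathbf u$-derivatives. This is a closed condition on the derivatives of order at most two of the maps at the points of the window. Compactness of $Z$ gives openness.

For density, add to $(f_q)$ a tuple $P$ of polynomial maps of degree at most $4L$. We show that almost every small $P$ leaves no degenerate window of length $L$.

*Reduction to codimension counts.* A *labeled point* is a pair $(q,z)$. To $N\le L$ distinct labeled points $(q_i,z_i)$, attach the data of the perturbed maps:
$$z_i,\quad\phi_i=f_{q_i}(z_i),\quad A_i=\partial_xf_{q_i}(z_i),\quad B_i=\partial_uf_{q_i}(z_i),\quad H_i=D^2f_{q_i}(z_i).$$
By Hermite interpolation, the map from $(P,z_1,\dots,z_N)$ to these data is a submersion. A semialgebraic set is a finite union of manifolds [17]. If it has codimension greater than $(n+m)N$, its preimage has smaller dimension than the space of $P$, and so projects to a null set.

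Windows of length at most $L$ have finitely many words and patterns of repeated points. We may therefore exclude any class of them whose data have codimension greater than $(n+m)N$, where $N$ counts the distinct labeled points. All $A_i$ are invertible in the counts below.

*Subwindows.* Every subwindow of a degenerate window is degenerate. Indeed, with the other inputs fixed, its columns in the full Jacobian equal its own Jacobian multiplied on the left by a smooth invertible matrix.

*First order equations.* Index the data of a window of length $\ell$ by time, and let $DE$ be its input Jacobian. Its *corank* is $n-\operatorname{rank}DE$. A covector $p_\ell$ annihilates $DE$ exactly when the recursion $p_k=p_{k+1}A_k$ satisfies
$$p_{k+1}B_k=0\qquad(0\le k<\ell).$$
Fix the $A_i$ and a $\kappa$-dimensional space of covectors $p_\ell$. Using one visit to each labeled point gives $\kappa mN$ independent linear equations on the $B_i$. Such spaces have $\kappa(n-\kappa)$ parameters. Hence corank at least $\kappa$ has codimension at least
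$$\kappa mN-\kappa(n-\kappa) \tag{10}$$
in the variables $(A,B)$.

*Second order equations.* Consider a degenerate window of corank one, with annihilator $p_\ell\ne0$. Choose $v^1,\dots,v^{n-1}$ whose images span the range of $DE$, and let $v\in\ker DE$. The function
$$\det(DE\,v^1,\dots,DE\,v^{n-1},DE\,v)$$
is a linear combination of minors, so its derivative in every direction $v'$ vanishes at the window. That derivative is a nonzero multiple of $p_\ell D^2E(v,v')$. By the chain rule,
$$0=p_\ell D^2E(v,v')=\sum_k p_{k+1}H_k(\zeta_k,\zeta_k'). \tag{11}$$
Here $\zeta_k=(\xi_k,v_k)$ with $\xi_0=0$ and $\xi_{k+1}=A_k\xi_k+B_kv_k$, and $\zeta'_k$ is defined likewise from $v'$.

Take any $n+1$ consecutive steps. Since $m(n+1)>n$, some nonzero $v$ supported on them returns $\xi$ to zero at their end. Then $v\in\ker DE$. Let $k$ be the last index with $\zeta_k\ne0$, and let $v'$ be nonzero and supported at step $k$. Equation (11) reduces to
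$$p_{k+1}H_k(\zeta_k,\zeta'_k)=0. \tag{12}$$
All of $p_{k+1},\zeta_k,\zeta'_k$ are nonzero. Thus, for fixed $(A,B)$, any $n+1$ consecutive steps impose a nontrivial linear equation on the Hessian at one of their points. Since (12) has one term, repeated visits cannot cancel it.

We now exclude three classes of degenerate windows. Put $L_1=2n(n+1)$.

*Class 1: every labeled point has a successor in the window, and some point has two distinct successors.* Choosing one successor for each point gives $nN$ equations on the $\phi_i$. The two distinct successors have the same state, which gives $n$ further equations on the $z_i$. With (10), the codimension is at least
$$nN+n+mN-(n-1)=(n+m)N+1.$$

*Class 2: the window has length $N=L_1$ and no repeated labeled point.* The dynamics give $n(N-1)$ equations on the $\phi_i$. For corank at least two, (10) gives total codimension at least
$$(n+m)N+mN-3n+4>(n+m)N.$$
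For corank one, divide the window into $2n$ groups of $n+1$ steps. Their equations (12) involve different points and are independent. The codimension is at least
$$n(N-1)+mN-(n-1)+2n=(n+m)N+1.$$

*Class 3: the window makes $n+1$ laps of a cycle of $N$ distinct labeled points.* The dynamics give $nN$ equations. Let $M=A_{N-1}\cdots A_0$, and let $R$ be the $n\times mN$ input Jacobian of one lap. For fixed $A_1,\dots,A_{N-1}$, the change of variables $(A_0,B_0,\dots,B_{N-1})\mapsto(M,R)$ is a linear isomorphism.

The range of $DE$ is $\sum_{i=0}^nM^i\operatorname{range}R$. It contains the range of $R$ and is $M$-invariant by Cayley–Hamilton. For a given subspace of codimension $\kappa$, these properties impose $\kappa mN$ equations on $R$ and $\kappa(n-\kappa)$ equations on $M$. The subspace has $\kappa(n-\kappa)$ parameters, so corank $\kappa$ has codimension at least $\kappa mN$ in $(A,B)$. For $\kappa\ge2$ this exceeds $mN$. For $\kappa=1$, equation (12) adds one. In both cases the total exceeds $(n+m)N$.

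*Exhaustion.* Choose $P$ that excludes all three classes, and suppose a degenerate window of length $L=(n+2)L_1$ remains. By the exclusion of Class 2, it has a repeated labeled point. Let $t$ be the last index whose point occurred earlier. The points after $t$ are distinct, so there are fewer than $L_1$ of them.

In the subwindow $0,\dots,t$, every labeled point has a successor. That successor is unique by the exclusion of Class 1. The subwindow is therefore a simple path followed by repetitions of a simple cycle. The path and cycle together have fewer than $L_1$ points, and the exclusion of Class 3 allows fewer than $n+1$ laps. Hence $t+1<(n+1)L_1$. The whole window is then shorter than $(n+2)L_1$, a contradiction. ∎

## IV. Examples

Two examples show that the exponents cannot be lowered. In both, the input selects one of several footholds, and the choice of foothold corrects an unstable state.

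**Theorem 3 (Sharpness).** *Take $x_0=0$.*

1. *For each $r\ge0$, there is a scalar system of order $(1,r)$ such that, for every small $\eta>0$, some task has $\eta^*\ge\eta$ and $\eta_{\rm fix}\le\eta^{r+1}$.*
2. *For all $n,m\ge1$, there are modes, guards, a region $Z$ and a nonempty $C^2$-open set of tuples $(f_q)$ with invertible state Jacobians, with the following property. For each tuple and every small $\eta>0$, some task has $\eta^*\ge\eta$ and $\eta_{\rm fix}\le C\eta^2$.*

**Stepping stones (proof of claim 1).** Let $Q=\{-1,0,1\}$ and $Z=[-2,2]^2$. Let the mode be the element of $Q$ nearest to $u$, with guards $u=\pm\frac12$ and a fixed rule for ties. Put
$$f_q(x,u)=2x-q+(u-q)^{r+1}.$$
This system has order $(1,r)$. The task is to keep $|x|\le2$ and $\operatorname{dist}(u,Q)\le\eta$ along the trace.

Consider the feedback that applies the element of $Q$ nearest to $2x$. If $|x_t|\le\frac34$ and $\eta\le\frac1{16}$, then $|x_{t+1}|\le\frac12+4\eta\le\frac34$ at level $\eta$. Hence $\eta^*\ge\eta$.

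Now suppose a controller performs the task at level $\delta$ and fixes its next $T$ modes at time $s$. Compare two runs that are undisturbed before $s$ and have $d_t=0$ and $w_t=\pm\delta$ afterwards. During those $T$ steps, their state difference satisfies
$$\Delta_s=0,\qquad\Delta_{t+1}\ge2\Delta_t+2\delta-2\eta^{r+1}.$$
Since $\Delta_{s+T}\le4$, we obtain
$$\delta\le\eta^{r+1}+\frac{2}{2^T-1}. \tag{13}$$
Letting $T\to\infty$ proves the claim. ∎

*Remark.* By (13), the loss already appears for commitments of length $O(\log(1/\eta))$. If the term $(u-q)^{r+1}$ is deleted, the same argument gives $\eta_{\rm fix}=0<\eta^*$. Finite order therefore cannot be omitted from Theorem 1.

**An open family (proof of claim 2).** Let $A=\operatorname{diag}(2,4,\dots,4)$, and let $g_1,\dots,g_M$ be a $\frac14$-net of $\mathbb B(0,4)\subset\mathbb R^n$. Put $u^q=(q,0,\dots,0)\in\mathbb R^m$. The mode is the integer in $\{1,\dots,M\}$ nearest to the first input coordinate. Take $Z=\mathbb B(0,2)\times\mathbb B(0,M+1)$, and let each $f_q$ be within a small distance $\vartheta$, in $C^2(Z)$, of
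$$f_q^0(x,u)=Ax-g_q+\|u-u^q\|_2^2\,e_1.$$

For $|x|\le1$ and $\pi\in\mathbb R^{n-1}$ with $|\pi|\le1$, consider the equations
$$(1,\pi^+)\,\partial_uf_q(x,u)=0,\qquad(1,\pi^+)\,\partial_xf_q(x,u)=\lambda\,(1,\pi). \tag{14}$$
For $f^0_q$ they have the nondegenerate solution $(u,\lambda,\pi^+)=(u^q,2,\pi/2)$. By the implicit function theorem, they have a solution for $f_q$ that is $O(\vartheta)$-close to this one in $C^1$, as a function of $(x,\pi)$.

Define a controller $K$ with memory $\pi$, initially zero. It chooses $q$ with $|Ax-g_q|\le\frac14$, applies the input $u$ from (14), and updates $\pi$ to $\pi^+$. For small $\vartheta$ and $\eta$, the realized mode is $q$, and
$$|x_{t+1}|\le\tfrac14+O(\vartheta+\eta)\le1,\qquad|\pi_{t+1}|\le1.$$
Thus $K$ is $\eta$-admissible. The task $\mathcal S=\mathrm{Tr}_\eta(K)$ has $\eta^*\ge\eta$.

Suppose another controller performs this task at level $\delta$ and commits at time $s$. Both properties persist when $\delta$ is decreased, so it suffices to treat $\delta\le\eta$. Compare two runs that are undisturbed before $s$ and have $d_t=0$ and $w_t=\pm\delta e_1$ afterwards. They have the same modes. By the choice of task, each stays within $\eta$ of the pairs of a run of $K$ with those modes.

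Let $X$ and $U$ be the suprema over time of the state and input differences between the two runs. Let $\Pi$ be the corresponding supremum for the memories of the two runs of $K$. All three are finite. The $C^1$ estimate for (14) and the inequality $|Av|\ge2|v|$ give
$$\begin{aligned}\Pi&\le(\tfrac12+O(\vartheta))\Pi+O(\vartheta)(X+\eta),\\ U&\le2\eta+O(\vartheta)(X+\eta+\Pi),\\ 2X&\le X+O(\vartheta)X+O(U)+2\delta.\end{aligned}$$
For small $\vartheta$, these imply $X,U=O(\eta)$.

Expand both runs about the pairs of the first run of $K$, whose memory is $\pi_t$. Let $\Delta_t$ be their state difference and $p_t=(1,\pi_t)$. By (14), the linear input term vanishes, leaving
$$p_{t+1}\Delta_{t+1}=\lambda_t\,p_t\Delta_t+2\delta+O(\eta^2)\qquad(t\ge s).$$
Here $\lambda_t\ge1$ and $\Delta_s=0$. If $\delta>C\eta^2$ for a large enough $C$, then $p_t\Delta_t\to\infty$, contradicting boundedness. ∎

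The open set in claim 2 meets the generic set of Theorem 2. The exponent $2$ therefore cannot be improved by passing to any other dense class of mode maps.

## V. Conclusion

For generic discrete time piecewise smooth systems with invertible state Jacobians, fixing the mode sequence after a bounded start-up at worst squares a small disturbance margin, up to a constant. This bound is sharp and holds uniformly over tasks and horizons in a compact operating region. For every system of finite order, a layered controller can also retain nearly the full margin while replanning only after disturbances above a threshold. Practical constants, latency in the hybrid layer, and continuous time models with grazing impacts remain open.
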